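# Sharp minimax risk of learning low-rank softmax distributions for every range of the logits

Claude

*Autonomous unpublished manuscript*

We study the estimation of a $k\times d$ probability matrix $X=\exp(H)/\sum_{i,j}\exp(H_{i,j})$ from $n$ i.i.d. samples, where $\operatorname{rank}(H)\le r$, $\max|H_{i,j}|\le B$ and $1\le B\le\infty$. Rathnashyam, Amiri and Gittens bound the Kullback–Leibler (KL) error by $e^{O(B)}r(k+d)\log(k+d)/n$ and deduce a total variation bound. We determine the order of the minimax KL risk in all five parameters. For $r\ge3$ and $n\ge r\max\{k,d\}$ it is

$$\frac{r(k+d)}{n}\,\log\left(e+\min\left\{\frac{\min\{k,d\}}{r},\ \Big(2B-\log_+\frac{n}{kd}\Big)_+\right\}\right).$$

We also show that the total variation risk has order $\min\{1,\sqrt{r(k+d)/n}\}$ for every rank and every $B\ge 1$, including $B=\infty$. All implied constants in these rates are absolute.

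## 1 Introduction

Embedding models assign to a pair $(i,j)$ the probability

$$f(H)_{i,j}=\frac{\exp(H_{i,j})}{\sum_{a,b}\exp(H_{a,b})},\qquad H=UV^\top,\quad U\in\mathbb R^{k\times r},\ V\in\mathbb R^{d\times r}.$$

For this model, Rathnashyam, Amiri and Gittens [RAG, Theorems 6 and 8] give a lower bound of order $\sqrt{r(k+d)/n}$ and an upper bound of order $\sqrt{r(k+d)\log(k+d)/n}$ in total variation. They ask whether the logarithm can be removed.

A second gap concerns the size of the logits. Their upper bound requires bounded logits, and its constant is exponential in the bound $B$. Their lower bound uses logits that grow with the dimension. We close both gaps.

**Contributions.**

1. We find the order of the minimax KL risk (Theorems 1 and 2). The factor $e^{O(B)}\log(k+d)$ is replaced by a factor of order at most $\log(e+B)$, and for $r\ge3$ no estimator can improve the new factor.
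2. We show that the total variation and Hellinger risks carry no logarithm and do not depend on $B$ (Theorem 3).
3. For constant $B$, we show that nuclear norm penalized maximum likelihood attains the optimal rate (Proposition 4).

**Implications.** For small $\varepsilon$, total variation error $\varepsilon$ takes $\Theta(r(k+d)/\varepsilon^2)$ samples, with no assumption beyond the rank. Under KL loss, large logits have a price. When $n\le kd$, that price grows like $\log B$ until $B$ reaches $\min\{k,d\}/r$. It disappears once $n\ge kd\,e^{2B}$. In particular, a bound on the KL risk followed by Pinsker's inequality cannot give the total variation rate uniformly in $B$.

### 1.1 Applications

- **Word embeddings.** A row-wise softmax with $r$-dimensional embeddings and arbitrary positive row frequencies is a matrix softmax of rank at most $r+1$. Our upper bounds therefore allow heavy-tailed word frequencies.
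- **Tables with rare cells.** Taking $B=\log(kd)$ allows polynomially small probabilities. The extra factor in the KL risk is then $O(\log\log(kd))$, whereas $e^{O(B)}$ is polynomial in $kd$.

### 1.2 Roadmap

Section 2 fixes notation and reviews earlier work. Section 3 states the results. Section 4 explains the arguments and derives the KL upper bound from four lemmas. Appendix A contains the remaining proofs, and Appendix B collects the tools.

## 2 Background and related works

We write $c,C$ for positive absolute constants, and $\asymp$ for equality up to such constants. We set $a_+=\max\{a,0\}$ and $\log_+a=(\log a)_+$. The letter $x$ denotes a cell $(i,j)$.

### 2.1 Probability theory preliminary

We use the losses

$$\|P-Q\|_{\rm TV}=\tfrac12\sum_x|P_x-Q_x|,\quad h^2(P,Q)=\sum_x\big(\sqrt{P_x}-\sqrt{Q_x}\big)^2,\quad D_{\rm KL}(P\|Q)=\sum_xP_x\log\frac{P_x}{Q_x}.$$

They satisfy $\|P-Q\|_{\rm TV}\le h(P,Q)$ and Pinsker's inequality $2\|P-Q\|_{\rm TV}^2\le D_{\rm KL}(P\|Q)$.

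Let $\kappa(a,b)=a\log(a/b)-a+b$. This function is convex in $b$, and $0\le\kappa(a,b)\le(a-b)^2/b$. For a probability matrix $X$ and a positive matrix $T$, the inequality $\log u\le u-1$ gives

$$D_{\rm KL}\Big(X\,\Big\|\,T\big/\textstyle\sum_xT_x\Big)\le\sum_x\kappa(X_x,T_x),\tag{1}$$

with equality if $T$ sums to one. We also have

$$\kappa(a,b)\le9(\sqrt a-\sqrt b)^2\ \text{ if }a\le4b,\qquad a\le4(\sqrt a-\sqrt b)^2\ \text{ if }a>4b.\tag{2}$$

The divergence between two Bernoulli laws satisfies

$$\operatorname{kl}(a,b)\ge a\log(1/b)-\log2.\tag{3}$$

For any law $\nu$ that depends only on $\mathcal F$, conditional mutual information satisfies

$$\mathcal I(X;T\mid\mathcal F)\le\mathbf E\,D_{\rm KL}\big(\operatorname{law}(T\mid X,\mathcal F)\,\|\,\nu\big).\tag{4}$$

### 2.2 Linear algebra preliminary

The nuclear, Frobenius and spectral norms are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$, and $\langle M,M'\rangle=\sum_xM_xM'_x$. Scalar functions and quotients of matrices act entrywise. The factorization norm $\gamma_2(M)$ is the minimum of $\max_i\|u_i\|\cdot\max_j\|v_j\|$ over representations $M_{i,j}=\langle u_i,v_j\rangle$.

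### 2.3 Learning theory preliminary

For a class $\Theta$, the minimax KL risk is

$$\mathfrak R_{\rm KL}(\Theta)=\inf_{\hat X}\sup_{X\in\Theta}\mathbf E\,D_{\rm KL}(X\|\hat X).$$

An estimator may return any probability matrix. We define $\mathfrak R_{\rm TV}$ and $\mathfrak R_{h^2}$ in the same way.

If $X$ is drawn from a prior, the posterior mean minimizes the average KL loss. Its risk after the samples $Z_1,\dots,Z_j$ is $\mathcal R_j=\mathcal I(X;Z_{j+1}\mid Z_1,\dots,Z_j)$, which is nonincreasing in $j$.

### 2.4 Related works

The closest work is [RAG], which builds on likelihood methods for matrix completion [DPVW14, LKMS14]. Jain and Orlitsky [JO20], Chhor et al. [CKT25] and Tang et al. [TCK+26] study total variation when the probability matrix or tensor itself has low rank. Falahatgar et al. [FOO16] study KL loss for low-rank conditional probability matrices. These results do not cover the softmax model, because $f(H)$ can have full rank when $H$ has rank one.

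General methods give partial answers. The minimum distance method [Yat85, DL01], combined with Warren's count of sign patterns [War68], would suffice for the total variation upper bound in Theorem 3. It does not give the sharp Hellinger bound that our KL argument needs. The VC-type Hellinger bounds of Baraud and Birgé [BB18] and of Compton and Li [CL26] lose logarithmic factors in $n$. For KL loss, mixtures over a global net [YB99] give a logarithmic dependence on $B$, as Foster et al. [FKL+18] found for logistic regression, but again with a factor logarithmic in $n$. We know of no earlier matching KL bounds for low-rank logits.

Several ideas in our proofs are borrowed.

- The pilot estimator is the $\rho$-estimator of [BBS17, BB18]. We analyze it through an offset Rademacher process [LRS15].
- Lemma 9 is a quantitative form of the zero-pattern argument of Rónyai, Babai and Ganapathy [RBG01], written as a Shtarkov sum [Sht87].
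- The moment argument in Lemma 10 follows an idea of Barvinok [Bar02].
- The passage from mutual information to KL risk follows [HO97, YB99].
- Lemma 7 uses Gaussian perturbations as in PAC-Bayesian margin bounds [LS02]. It extends the inequality $\gamma_2(M)\le\sqrt{\operatorname{rank}M}\max_x|M_x|$ from [LMSS07].

## 3 Model classes and observation model

### 3.1 Observation model

We observe independent cells $Z_1,\dots,Z_n$ with law $X$, and $Y$ is their matrix of empirical frequencies. After transposing if necessary, we assume $k\ge d\ge2$ and $1\le r\le d$. Put

$$N=kd,\qquad D=rk,\qquad\text{so that}\quad D\le r(k+d)\le2D.$$

### 3.2 Model classes and main results

For $1\le B\le\infty$, let

$$\Theta_B=\{f(H):\operatorname{rank}(H)\le r,\ \max_x|H_x|\le B\},\qquad\beta=\big(2B-\log_+(n/N)\big)_+.$$

When $n\ge N$, the number $\beta$ measures, on the logarithmic scale, how far a cell probability can fall below $1/n$.

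**Theorem 1.** *If $r\ge3$ and $n\ge D$, then*

$$\mathfrak R_{\rm KL}(\Theta_B)\ge c\,\frac Dn\log\big(e+\min\{d/r,\beta\}\big).$$

**Theorem 2.** *If $r\ge1$ and $n\ge D$, then*

$$\mathfrak R_{\rm KL}(\Theta_B)\le C\,\frac Dn\log\big(e+\min\{d/r,\beta\}\big).$$

By the next theorem, the condition $n\ge D$ excludes only sample sizes at which the total variation risk is of constant order.

**Theorem 3.** *For all $r,n\ge1$ and $1\le B\le\infty$,*

$$\mathfrak R_{\rm TV}(\Theta_B)\asymp\min\{1,\sqrt{D/n}\},\qquad\mathfrak R_{h^2}(\Theta_B)\asymp\min\{1,D/n\}.$$

These upper bounds also hold with high probability and under misspecification, as Lemma 5 shows.

We do not claim that the estimators behind Theorems 2 and 3 are efficient. For constant $B$, however, a convex program suffices. Let $\mathcal C$ be the set of matrices whose entries sum to zero and differ pairwise by at most $2B$. Following [RAG], define

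$$\hat H\in\arg\min_{M\in\mathcal C}\big\{-\langle Y,\log f(M)\rangle+\lambda\|M\|_*\big\}.$$

**Proposition 4.** *Let $B<\infty$, $n\ge d\log(k+d)$ and $\lambda=C_0e^B/\sqrt{nd}$, where $C_0$ is a sufficiently large absolute constant. For every $X\in\Theta_B$, with probability at least $9/10$,*

$$D_{\rm KL}(X\|f(\hat H))\le Ce^{4B}D/n,\qquad\|X-f(\hat H)\|_{\rm TV}\le Ce^{2B}\sqrt{D/n}.$$

## 4 Proofs of main results

### 4.1 Lower bound overview

A cosine of amplitude $b^2$ uses two units of rank and can place a sharp peak at any of $b$ positions. We put about $r/2$ such peaks in every row and give each a mass of order $1/n$. A constant fraction of the peaks receive no sample, and each of these costs order $(\log b)/n$ in KL loss. The available columns and logit range allow $b^2$ of order $\min\{d/r,\beta\}$. The details are in Appendix A.1.

### 4.2 Upper bound overview

We start from a pilot $P$ with squared Hellinger error $O(D/n)$. By (2), its KL loss is already small outside the set $A=\{x:X_x>4P_x\}$, which has mass $O(D/n)$. We want to add a measure of mass $O(D/n)$ that covers $X$ on $A$.

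To build this measure, we temporarily give the learner two messages about $X$. The first helps to locate $A$ and carries $O(D)$ nats of information. The second gives each log-probability up to noise of constant size and carries $O(D\log(e+\beta))$ nats. The chain rule then removes the messages, at a cost equal to their information divided by the sample size.

### 4.3 Low rank underlying softmax distribution

The first lemma provides the pilot.

**Lemma 5.** *There is an estimator $P$ with values in $\Theta_B$ such that, for every probability matrix $X$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$h^2(X,P)\le42\inf_{Q\in\Theta_B}h^2(X,Q)+C\,\frac{D+\log(1/\delta)}n.$$

*In particular, $\mathbf E\,h^2(X,P)\le CD/n$ for $X\in\Theta_B$.*

We now describe the first message. Draw $X$ from a finitely supported prior on $\Theta_B$, and take three batches $\mathcal Z^1,\mathcal Z^2,\mathcal Z^3$ of $m$ samples each. Compute $P$ from $\mathcal Z^1$, and set

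$$\Delta=\log(X/P),\qquad A=\{x:X_x>4P_x\},\qquad w(u)=\frac{u^2}{1+u^2}.$$

Mark the samples of $\mathcal Z^2$ independently, a sample in cell $x$ being marked with probability $w(\Delta_x)$. Let $S$ be the set of marked indices, and let $\mathcal F=(\mathcal Z^1,\mathcal Z^2,S)$.

**Lemma 6.** *We have $\mathcal I(X;S\mid\mathcal Z^1,\mathcal Z^2)\le CD$. Moreover, there is a matrix $\bar w\in[0,1]^{k\times d}$, determined by $\mathcal F$, such that*

$$\mathbf E\sum_xX_x\bar w_x+\mathbf E\sum_{x\in A}X_x\log\frac1{\bar w_x}\le\frac{CD}m.$$

The second message is a noisy copy of $\Delta$. The next lemma allows some large entries, because a Hellinger bound does not control every cell.

**Lemma 7.** *For an integer $\rho\ge1$ and a number $W\ge1$, there is a law $\nu^*$ on $\mathbb R^{k\times d}$ with the following property. For each $\Delta$ of rank at most $\rho$, there is a law $\nu_\Delta$ such that $G\sim\nu_\Delta$ satisfies $\mathbf EG_x=\Delta_x$ and $\mathbf Ee^{G_x-\Delta_x}\le e$ for all $x$, and*

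$$D_{\rm KL}(\nu_\Delta\|\nu^*)\le C\Big(\rho k+\sum_x(|\Delta_x|-W)_+^2\Big)\log(eW).$$

When $\beta$ is very large, it is better to mix the pilot with smoothed counts.

**Lemma 8.** *For $1\le B\le\infty$, we have $\mathfrak R_{\rm KL}(\Theta_B)\le C(D/n)\log(e+d/r)$.*

**Proof of Theorem 2.** By Lemma 8, it remains to prove the bound $C(D/n)\log(e+\beta)$ for $B<\infty$. We may assume $n\ge3$, since otherwise $d/r\le D\le2$ and Lemma 8 suffices. Put $m=\lfloor n/3\rfloor\ge n/5$.

*Reduction to a prior.* Every member of $\Theta_B$ has entries in $[e^{-2B}/N,\,e^{2B}/N]$. The estimators whose entries are at least $e^{-2B}/N$ form a compact convex set that contains all posterior means. On this set, the average risk is continuous and convex in the estimator, and it is linear in the prior. By Lemma 15, it suffices to bound $\mathcal R_{3m}$ for every finitely supported prior. Fix such a prior and use the construction above.

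*Cost of the messages.* The matrix $\Delta$ has rank at most $\rho=2r+1$. With $W=2\beta+2$, we claim that

$$\sum_x(|\Delta_x|-W)_+^2\le3n\,h^2(X,P).\tag{5}$$

If $n\le N$, then $|\Delta_x|\le4B\le W$ and the left side vanishes. If $n>N$, all entries of $X$ and $P$ are at least $e^{-\beta}/n$. A cell with $u=|\Delta_x|-W>0$ then satisfies

$$\big(\sqrt{X_x}-\sqrt{P_x}\big)^2\ge(1-e^{-1})^2\max\{X_x,P_x\}\ge\frac{e^{u}}{3n}\ge\frac{u^2}{3n}.$$

This proves (5).

Given $X$ and $\mathcal Z^1$, draw $G\sim\nu_\Delta$ independently of everything else. The chain rule, (4), (5) and Lemmas 5–7 give

$$\mathcal I(X;S,G\mid\mathcal Z^1,\mathcal Z^2)\le CD+\mathbf E\,D_{\rm KL}(\nu_\Delta\|\nu^*)\le CD\log(e+\beta).\tag{6}$$

*Estimation with the messages.* Let $T_x=P_x+P_xe^{G_x}\bar w_x$, and let $\tilde X$ be $T$ normalized to sum to one. Then $\tilde X$ is a function of $(\mathcal F,G)$. For $x\notin A$, inequality (2) gives

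$$\kappa(X_x,T_x)\le9\big(\sqrt{X_x}-\sqrt{P_x}\big)^2+P_xe^{G_x}\bar w_x.$$

For $x\in A$, we use $T_x\ge P_xe^{G_x}\bar w_x$ inside the logarithm, and $P_x\le X_x$ outside it, to get

$$\kappa(X_x,T_x)\le X_x(\Delta_x-G_x)+X_x\log\frac1{\bar w_x}+P_xe^{G_x}\bar w_x.$$

Conditionally on $(X,\mathcal F)$, the variable $\Delta_x-G_x$ has mean zero, and $P_xe^{G_x}$ has mean at most $eX_x$. Hence (1) and Lemmas 5 and 6 give

$$\mathbf E\,D_{\rm KL}(X\|\tilde X)\le CD/m.\tag{7}$$

*Removing the messages.* By the chain rule,

$$m\mathcal R_{3m}\le\sum_{j=2m}^{3m-1}\mathcal R_j=\mathcal I(X;\mathcal Z^3\mid\mathcal Z^1,\mathcal Z^2)\le\mathcal I(X;S,G\mid\mathcal Z^1,\mathcal Z^2)+\mathcal I(X;\mathcal Z^3\mid\mathcal F,G).$$

By (4) with $\nu=\tilde X^{\otimes m}$, the last term is at most $m\,\mathbf E\,D_{\rm KL}(X\|\tilde X)$. The theorem now follows from (6) and (7). ■

## 5 Discussion

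The range of the logits does not affect the order of the total variation risk. It affects the KL risk through the factor $\log(e+\min\{d/r,\beta\})$.

Two questions remain. For $r\in\{1,2\}$, our KL lower bound is only $cD/n$, so we have not shown that the extra factor is necessary there. We also do not know how well polynomial-time estimators can do when $B$ grows.

## References

[Bar02] A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Found. Comput. Math.*, 2, 2002.

[BB18] Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Ann. Statist.*, 46, 2018.

[BBS17] Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.*, 207, 2017.

[BvH16] A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 44, 2016.

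[CKT25] J. Chhor, O. Klopp and A. Tsybakov. Generalized multi-view model: adaptive density estimation under low-rank constraints. *JMLR*, 26, 2025.

[CL26] S. Compton and J. Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.

[DL01] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[DPVW14] M. Davenport, Y. Plan, E. van den Berg and M. Wootters. 1-bit matrix completion. *Inf. Inference*, 3, 2014.

[Fan53] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 39, 1953.

[FKL+18] D. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan. Logistic regression: the importance of being improper. *COLT*, 2018.

[FOO16] M. Falahatgar, M. Ohannessian and A. Orlitsky. Near-optimal smoothing of structured conditional probability matrices. *NeurIPS*, 2016.

[HO97] D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 25, 1997.

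[JO20] A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. *NeurIPS*, 2020.

[LKMS14] J. Lafond, O. Klopp, E. Moulines and J. Salmon. Probabilistic low-rank matrix completion on finite alphabets. *NeurIPS*, 2014.

[LMSS07] N. Linial, S. Mendelson, G. Schechtman and A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 27, 2007.

[LRS15] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[LS02] J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NeurIPS*, 2002.

[LSS08] T. Lee, A. Shraibman and R. Špalek. A direct product theorem for discrepancy. *IEEE Conference on Computational Complexity*, 2008.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[RAG] A. Rathnashyam, M. Mohammadi Amiri and A. Gittens. Minimax risk of learning low-rank multinomial distributions. Manuscript.

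[RBG01] L. Rónyai, L. Babai and M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.*, 14, 2001.

[Sht87] Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 23, 1987.

[TCK+26] R. Tang, J. Chhor, O. Klopp, A. Tsybakov and A. Zhang. Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858, 2026.

[War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

[Yat85] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13, 1985.

[YB99] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27, 1999.

[Yu97] B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer, 1997.

## A Proofs

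### A.1 Lower bounds

**Proof of Theorem 3.** The upper bounds follow from Lemma 5 and the boundedness of both losses. Since $h$ dominates total variation, only the total variation lower bound needs proof. We use Assouad's method [Yu97].

Form $\lfloor k/2\rfloor$ pairs of rows and $r$ groups of $\lfloor d/r\rfloor$ columns. This gives $M=r\lfloor k/2\rfloor\ge D/3$ blocks, which cover at least a third of the cells. Let $\eta=\frac12\min\{1,\sqrt{M/n}\}$. Give each block a sign $\sigma$, and put the logits $\sigma\eta$ and $-\sigma\eta$ on its two rows. Set all other logits to zero. There are at most $r$ distinct nonzero columns, so $f(H)\in\Theta_1\subset\Theta_B$.

All blocks have the same mass $\omega$, whatever the signs, and $1/3\le M\omega\le1$. Flipping one sign gives a KL divergence of $2\omega\eta\tanh\eta\le2\eta^2/M$. By Pinsker's inequality, the two laws of the sample are within total variation $1/2$.

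On the flipped block, the two matrices differ by $2\omega\tanh\eta$ in $\ell_1$. Any estimator therefore has average $\ell_1$ error at least $\frac12\omega\tanh\eta$ on that block. Averaging over signs and summing over blocks gives $\mathfrak R_{\rm TV}\ge(\tanh\eta)/12\ge\eta/24$. ■

**Proof of Theorem 1.** We may assume $B<\infty$, since the classes increase with $B$ and $\beta\ge d/r$ for large finite $B$. Put $\Lambda=\min\{d/r,\beta\}$. If $\Lambda<1024$, the claim follows from Theorem 3 and Pinsker's inequality. Otherwise, set

$$b=\Big\lfloor\frac{\sqrt\Lambda}2\Big\rfloor\ge16,\qquad t=\Big\lfloor\frac{r-1}2\Big\rfloor\in\Big[\frac r4,\frac r2\Big],\qquad q=\Big\lceil\frac N{8nb}\Big\rceil,\qquad\eta=\log\frac{8nbq}N.$$

Then $0\le\eta\le\log(9b)+\log_+(n/N)$. Since $n\ge rk$, we also have $tbq\le rb/2+d/16\le d/2$.

*Construction.* Reserve $t$ groups of columns. Each group has $b$ positions $s\in\mathbb Z/b\mathbb Z$, and each position consists of $q$ columns. A *slot* is the intersection of a row with a group. Give each slot an independent uniform phase $\sigma\in\mathbb Z/b\mathbb Z$, and set its logits at position $s$ to

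$$B-\eta-b^2\Big(1-\cos\frac{2\pi(s-\sigma)}b\Big).$$

In the unreserved columns, set all logits to $B-\log b$.

The cosines contribute rank at most two per group, and the other terms depend only on the column. Hence $\operatorname{rank}(H)\le2t+1\le r$. Moreover $2b^2+\log(9b)\le\Lambda\le\beta$, so $\eta+2b^2\le2B$ and $\log b\le 2B$. Thus all logits lie in $[-B,B]$.

*Mass of a slot.* Let $\zeta=\sum_s\exp(-b^2(1-\cos(2\pi s/b)))$, and let $\varphi_s$ be the $s$-th summand divided by $\zeta$. Since $1-\cos(2\pi s/b)\ge8s^2/b^2$ for $|s|\le b/2$, we have $1\le\zeta\le2$ and $\varphi_0\ge1/2$.

Rescale the weights $e^{H_x}$ so that unreserved cells have weight one. Each slot then has weight $qbe^{-\eta}\zeta=\zeta N/(8n)$. The total weight does not depend on the phases and lies in $[N/2,9N/8]$. Each slot therefore has the same probability $\omega\in[1/(9n),1/(2n)]$.

*Bayes risk.* A given slot receives no sample with probability at least $1/2$. In that case its phase remains uniform under the posterior, so each of its cells has posterior mean $\omega/(bq)$. The posterior expectation of $\kappa(X_x,\cdot)$ is minimized at the posterior mean. Thus, for any estimator, the slot's expected contribution to $\sum_x\kappa(X_x,\hat X_x)$ is at least

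$$\omega\sum_s\varphi_s\log(b\varphi_s)\ge\omega\operatorname{kl}(\varphi_0,1/b)\ge\omega\Big(\frac12\log b-\log2\Big)\ge\frac\omega4\log b,$$

by data processing and (3). All other contributions are nonnegative. Summing over the $kt$ slots gives $\mathfrak R_{\rm KL}\ge D\log b/(288n)$, and $\log b\ge c\log(e+\Lambda)$. ■

### A.2 The pilot estimator

For $Q,Q'\in\Theta_\infty$, we can write $\log(Q'_x/Q_x)=(U'V'^\top-UV^\top)_x+a$ with $a\in\mathbb R$. This is a polynomial of degree at most two in

$$p=2r(k+d)+1\le5D$$

real variables. In the next two lemmas, $g_1,\dots,g_n$ are arbitrary polynomials of degree at most two in $\theta\in\mathbb R^p$. We will use the following estimate, valid for $0<z<1$:

$$\sum_{L\ge0}z^L\binom{2L+p}p\le\sum_{j\ge0}z^{j/2}\binom{j+p}p=(1-\sqrt z)^{-p-1}\le\Big(\frac2{1-z}\Big)^{2p}.\tag{8}$$

**Lemma 9.** *Let $\pi_\theta$ be the law of the subset of $\{1,\dots,n\}$ that contains each $i$ independently with probability $w(g_i(\theta))$. Put $\bar\pi(S)=\sup_\theta\pi_\theta(S)$. For $0<s\le1$,*

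$$\sum_Se^{-s|S|}\bar\pi(S)\le(4/s)^{2p}.$$

**Proof of Lemma 9.** With $F_\theta(S)=\prod_{i\in S}g_i(\theta)$, we have $\pi_\theta(S)=F_\theta(S)^2/\sum_{S'}F_\theta(S')^2$. For sets of size $L$, keep only the terms with $|S'|=L$ in the denominator. Lemma 11 then gives $\sum_{|S|=L}\bar\pi(S)\le\binom{2L+p}p$. Now apply (8) with $z=e^{-s}$, noting that $1-z\ge s/2$. ■

**Lemma 10.** *Let $\epsilon_i$ be independent uniform signs. For $0<\lambda\le1$,*

$$\mathbf E\sup_\theta\exp\Big(\sum_i\big[\lambda\epsilon_i\tanh g_i-3\lambda^2\tanh^2g_i\big]\Big)\le(5/\lambda)^{6p}.$$

**Proof of Lemma 10.** We bound the process outside and inside a fixed set $S$, and then draw $S$ from $\pi_\theta$.

*Outside $S$.* Let $R=\sup|\langle\epsilon,g(\theta)\rangle|/\|g(\theta)\|$, with $0/0=0$. Khintchine's inequality gives $\mathbf E\langle\epsilon,g\rangle^{2L}\le2^LL!\,\|g\|^{2L}$. Applying Lemma 11 to $F_\theta(\epsilon)=\langle\epsilon,g(\theta)\rangle^L$, we obtain

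$$\mathbf ER^{2L}\le2^LL!\binom{2L+p}p.$$

Hence $\mathbf Ee^{R^2/4}\le4^{2p}$ by (8). Also $\langle\epsilon,g\rangle-\|g\|^2\le R^2/4$. Apply this to the polynomials $(\lambda g_i)_{i\notin S}$ and use Lemma 12 to get

$$\mathbf E\sup_\theta\exp\Big(\sum_{i\notin S}\big[\lambda\epsilon_i\tanh g_i-\lambda^2g_i^2\big]\Big)\le4^{2p}.\tag{9}$$

*Inside $S$.* If $\tau$ has distribution function $(1+\tanh)/2$, then $\tanh u=\mathbf E_\tau[2\cdot\mathbf 1\{u>\tau\}-1]$. For fixed $\tau$, Lemma 13 bounds the number of patterns $(\mathbf 1\{g_i>\tau\})_{i\in S}$ by

$$\big(8e\max\{1,|S|/p\}\big)^p\le(16e/\lambda^2)^pe^{\lambda^2|S|/2}.$$

Each fixed pattern has exponential moment $(\cosh\lambda)^{|S|}\le e^{\lambda^2|S|/2}$. Jensen's inequality in $\tau$ and a sum over patterns give

$$\mathbf E\sup_\theta\exp\Big(\sum_{i\in S}\lambda\epsilon_i\tanh g_i\Big)\le(16e/\lambda^2)^pe^{\lambda^2|S|}.\tag{10}$$

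*Averaging over $S$.* Let $M_S=\sup_\theta[\lambda\sum_i\epsilon_i\tanh g_i-\lambda^2\sum_{i\notin S}g_i^2]$. By independence of the signs, $\mathbf Ee^{M_S}$ is at most the product of the bounds (9) and (10).

Under $\pi_\theta$, both $|S|$ and $\sum_{i\notin S}g_i(\theta)^2$ have mean $\sum_iw(g_i(\theta))$. Also $w(u)\le w(\sinh u)=\tanh^2u$. The exponent in the lemma is therefore at most $\mathbf E_{S\sim\pi_\theta}[M_S-2\lambda^2|S|]$. By Jensen's inequality, its exponential is at most

$$\sum_S\bar\pi(S)\,e^{M_S-2\lambda^2|S|},$$

which does not depend on $\theta$. By Lemma 9, the expectation of this sum is at most $4^{2p}(16e/\lambda^2)^p(4/\lambda^2)^{2p}\le(5/\lambda)^{6p}$. ■

**Proof of Lemma 5.** For $Q,Q'\in\Theta_B$, define

$$\psi_{Q,Q'}=\frac{\sqrt{Q'}-\sqrt Q}{\sqrt{Q'}+\sqrt Q}=\tanh\Big(\frac14\log\frac{Q'}Q\Big),\qquad\Upsilon(Q)=\sup_{Q'\in\Theta_B}\langle Y,\psi_{Q,Q'}\rangle.$$

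Let $P$ minimize $\Upsilon$ over $\Theta_B$ up to an additive $1/n$.

*Moments.* Write $s=\sqrt X$, $a=\sqrt Q$, $b=\sqrt{Q'}$, $v=(a+b)/2$ and $\psi=\psi_{Q,Q'}$. Let $h_1=h(X,Q)$ and $h_2=h(X,Q')$. Entrywise, $v\psi=(b-a)/2$ and $s^2=(s-v)^2+v(2s-v)$. Since $|\psi|\le1$,

$$\langle X,\psi\rangle=\langle(s-v)^2,\psi\rangle+\frac{h_1^2-h_2^2}2\le\frac{(h_1+h_2)^2}4+\frac{h_1^2-h_2^2}2\le\frac54h_1^2-\frac18h_2^2.$$

By the parallelogram law,

$$\langle X,\psi^2\rangle\le2\|s-v\|_F^2+\tfrac12\|b-a\|_F^2=h_1^2+h_2^2.$$

Set $\xi=\sup_{Q,Q'}[\langle Y-X,\psi\rangle-\frac1{16}\langle X,\psi^2\rangle]$. Then, for all $Q,Q'\in\Theta_B$,

$$\langle Y,\psi_{Q,Q'}\rangle\le\tfrac{21}{16}h^2(X,Q)-\tfrac1{16}h^2(X,Q')+\xi.\tag{11}$$

In particular, $\Upsilon(Q)\le\frac{21}{16}h^2(X,Q)+\xi$. By antisymmetry, $\Upsilon(P)\ge-\langle Y,\psi_{Q,P}\rangle$, which (11) bounds from below. Since $\Upsilon(P)\le\Upsilon(Q)+1/n$, we obtain

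$$h^2(X,P)\le42h^2(X,Q)+32\xi+16/n.\tag{12}$$

*Deviation.* Let $\gamma=1/768$ and $\chi=\psi+\psi^2/32$, and let $Z'_1,\dots,Z'_n$ be an independent sample. We have

$$\psi(Z_i)-\psi(Z_i')-\tfrac1{16}\psi^2(Z_i')=\chi(Z_i)-\chi(Z_i')-\tfrac1{32}\big[\psi^2(Z_i)+\psi^2(Z_i')\big].$$

Apply Jensen's inequality in $Z'$, exchange $Z_i$ and $Z_i'$ according to the sign $\epsilon_i$, and use Cauchy–Schwarz. This gives

$$\mathbf Ee^{\gamma n\xi}\le\mathbf E\sup_{Q,Q'}\exp\Big(\sum_i\Big[2\gamma\epsilon_i\chi(Z_i)-\frac\gamma{16}\psi^2(Z_i)\Big]\Big).$$

The map $u\mapsto(u+u^2/32)/2$ is $1$-Lipschitz on $[-1,1]$, so Lemma 12 lets us replace $2\gamma\chi$ by $4\gamma\psi$. With $\lambda=4\gamma$ we have $\gamma/16=3\lambda^2$. Lemma 10, applied conditionally on the sample, gives $\mathbf Ee^{\gamma n\xi}\le e^{CD}$. Both claims now follow from (12), by Markov's and Jensen's inequalities. ■

### A.3 From Hellinger distance to KL divergence

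**Proof of Lemma 6.** We have $w(u)\le16w(u/4)\le16\tanh^2(u/4)$ and $X_x\tanh^2(\Delta_x/4)\le(\sqrt{X_x}-\sqrt{P_x})^2$. Hence Lemma 5 gives

$$\mathbf E\sum_xX_xw(\Delta_x)\le16\,\mathbf E\,h^2(X,P)\le CD/m.\tag{13}$$

Write $Z_1',\dots,Z_m'$ for the second batch and $S_1,\dots,S_m$ for the indicators of its marks. For the analysis, add one more pair $(Z'_{m+1},S_{m+1})$ generated in the same way.

Let $j\in\{m,m+1\}$ and $\mathcal G_j=(\mathcal Z^1,Z_1',\dots,Z_j')$. Given $(X,\mathcal G_j)$, the first $j$ marks have a law $\pi_\theta$ as in Lemma 9, where $g_i$ is the log-ratio polynomial of the cell $Z_i'$. The law $\pi^*(S)\propto e^{-|S|}\bar\pi(S)$ depends only on $\mathcal G_j$, and $\pi_\theta(S)\le4^{2p}e^{|S|}\pi^*(S)$. By (4) and (13),

$$\mathcal I(X;S_1,\dots,S_j\mid\mathcal G_j)\le2p\log4+\mathbf E\sum_{i\le j}S_i\le CD.\tag{14}$$

Taking $j=m$ proves the first claim.

Now take $j=m+1$ and expand (14) by the chain rule. The marks are independent given $(X,\mathcal G_{m+1})$. Conditioning on further marks can therefore only decrease each term, so the $i$-th term is at least $\mathcal I(X;S_i\mid\mathcal G_{m+1},(S_l)_{l\ne i})$. These $m+1$ quantities are equal by exchangeability. With

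$$\bar w_x=\mathbf{Pr}(S_{m+1}=1\mid\mathcal F,\ Z'_{m+1}=x),$$

we conclude that

$$\mathbf E\sum_xX_x\operatorname{kl}(w(\Delta_x),\bar w_x)=\mathcal I(X;S_{m+1}\mid\mathcal F,Z'_{m+1})\le CD/m.$$

On $A$ we have $w(\Delta_x)\ge1/2$, so (3) gives $\log(1/\bar w_x)\le2\operatorname{kl}(w(\Delta_x),\bar w_x)+2\log2$. By (2), $\sum_{x\in A}X_x\le4h^2(X,P)$. Together these bound the second expectation in the lemma. The first expectation equals $\mathbf{Pr}(S_{m+1}=1)$, which is bounded in (13). ■

**Proof of Lemma 7.** Write $\Delta=\Delta'+\Delta''$ with $|\Delta'_x|\le W$ and $|\Delta''_x|=(|\Delta_x|-W)_+$.

*Blocks.* Call a row or a column a *line*. Its *level* is the least integer $l\ge0$ such that the corresponding line of $\Delta''$ has squared norm at most $\rho4^l$. Then

$$\sum_{\text{lines}}\rho\,4^{\text{level}}\le\rho(k+d)+8\|\Delta''\|_F^2.\tag{15}$$

For each $l\ge0$, form two blocks of *index* $l$:

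$$\{\text{rows of level }l\}\times\{\text{columns of level}\ge l\},\qquad\{\text{rows of level}>l\}\times\{\text{columns of level }l\}.$$

These blocks partition the cells. A line of level $l$ meets at most $l+2$ blocks, all of index at most $l$.

*Factorization.* Let $M=M'+M''$ be the restriction of $\Delta=\Delta'+\Delta''$ to a block of index $l$. Either all rows or all columns of $M''$ have norm at most $2^l\sqrt\rho$. By symmetry, assume that this holds for the rows.

Let $a,b$ be unit vectors, with diagonal matrices $D_a,D_b$. The singular value decomposition gives a matrix $O$ with $\|O\|_{\rm op}\le1$, $\|O\|_F\le\sqrt\rho$ and $\|D_aMD_b\|_*=\langle O,D_aMD_b\rangle$. Thus

$$\|D_aMD_b\|_*\le\sqrt\rho\,\|D_aM'D_b\|_F+\|D_aM''\|_F\|D_b\|_F\le\sqrt\rho\,(W+2^l)=:\Gamma_l.$$

By Lemma 14 and rescaling, $M_{i,j}=\langle u_i,v_j\rangle$ with $\|u_i\|^2,\|v_j\|^2\le\Gamma_l$. These vectors may be taken in $\mathbb R^\rho$. Indeed, after the $u_i$ are projected onto the span of the $v_j$, they span a space of dimension $\operatorname{rank}M$, and the $v_j$ can be projected onto that space.

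*Noise.* Put $\sigma_l^2=1/(4\Gamma_l)$. On the block, define

$$G_{i,j}=\langle u_i+\sigma_l\xi_i,\ v_j+\sigma_l\zeta_j\rangle,$$

using independent standard Gaussian vectors for every line of every block. Then $\mathbf EG=\Delta$, and

$$G_{i,j}-\Delta_{i,j}=\sigma_l\langle\xi_i,v_j\rangle+\sigma_l\langle u_i,\zeta_j\rangle+\sigma_l^2\langle\xi_i,\zeta_j\rangle.$$

Since $\Gamma_l\ge2\sqrt\rho$, we have $9\sigma_l^4\le9/(64\rho)$. Hölder's inequality gives

$$\mathbf Ee^{G_{i,j}-\Delta_{i,j}}\le\Big(e^{9/8}\cdot e^{9/8}\cdot(1-9\sigma_l^4)^{-\rho/2}\Big)^{1/3}\le e.$$

*Reference law.* To sample from $\nu^*$, give each line an independent level, equal to $l$ with probability $2^{-l-1}$, and form the blocks as above. In a block of index $l$, draw independent vectors from $\mathcal N(0,(\sigma_l^2+\Gamma_l/\rho)I_\rho)$ for its lines, and take their inner products.

For $\|u\|^2\le\Gamma_l$, the divergence of $\mathcal N(u,\sigma_l^2I_\rho)$ from this Gaussian is at most

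$$\frac\rho2\log\Big(1+\frac{\Gamma_l}{\rho\sigma_l^2}\Big)\le\rho\log\big(3(W+2^l)\big).$$

A line of level $l$ therefore contributes at most

$$(l+1)\log2+(l+2)\rho\log\big(3(W+2^l)\big)\le C\rho4^l\log(eW)$$

to the divergence between the joint laws of the levels and vectors. Sum over lines using (15), and apply data processing. ■

**Proof of Lemma 8.** Let $P$ be the estimator of Lemma 5. Set

$$\alpha=\frac r{2d}\le\frac12,\qquad L_x=\frac{nY_x+1}{n+1},\qquad T=(1-\alpha)P+\alpha L.$$

Fix a cell, and write $a=X_x$, $b=P_x$ and $\ell=L_x$. We claim that

$$\kappa(a,T_x)\le\big(9+8\log(1/\alpha)\big)(\sqrt a-\sqrt b)^2+\alpha(a-\ell)^2/\ell.\tag{16}$$

If $a\le4b$, this follows from convexity of $\kappa(a,\cdot)$ and (2). If $a>4b$, we use $\alpha\ell\le T_x\le b+\alpha\ell$ and $\log u\le u-1$ to get

$$\begin{aligned}\kappa(a,T_x)&\le2a\log(1/\alpha)+a\log(\alpha a/\ell)-a+b+\alpha\ell\\&\le2a\log(1/\alpha)+\alpha(a-\ell)^2/\ell+\big[(2\alpha-2)a+b\big].\end{aligned}$$

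The bracket is negative, so (2) again gives (16).

The binomial law of $nY_x$ gives $\mathbf E[1/L_x]\le1/X_x$. Hence

$$\mathbf E\sum_x\frac{(X_x-L_x)^2}{L_x}\le\sum_xL_x-1\le\frac Nn.$$

Since $\alpha N=D/2$, the lemma follows from (1), (16) and Lemma 5. ■

### A.4 The convex program

The argument is the usual one for nuclear norm penalties, with Lemma 16 in place of the matrix Bernstein inequality.

**Proof of Proposition 4.** *Noise.* Gaussian symmetrization gives $\mathbf E\|Y-X\|_{\rm op}\le(\sqrt{2\pi}/n)\,\mathbf E\|G\|_{\rm op}$, where, given the sample, $G$ has independent centered Gaussian entries of variances $nY_x$.

By the exponential moment bound, the expected maximum of $M$ binomial variables with means at most $\mu$ is at most $(\log M+\mu e^s)/s$ for every $s>0$. Use $s=1$ for the row and column counts, whose means are at most $ne^{2B}/d$. Use $s=\log(k+d)$ for the cell counts, whose means are at most $ne^{2B}/N$. Lemma 16 and Jensen's inequality give

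$$\mathbf E\|Y-X\|_{\rm op}\le\frac Cn\sqrt{\frac{ne^{2B}}d+\log(k+d)}\le\frac{Ce^B}{\sqrt{nd}}.$$

By Markov's inequality, $\|Y-X\|_{\rm op}\le\lambda/2$ with probability at least $9/10$. We work on this event.

*Error.* After centering, $X=f(H)$ with $H\in\mathcal C$ of rank at most $r+1$. Put $\Delta=\hat H-H$ and $K=D_{\rm KL}(X\|f(\hat H))$.

Let $\Delta_2$ be obtained by projecting $\Delta$ away from both the row space and the column space of $H$, and let $\Delta_1=\Delta-\Delta_2$. Then $\operatorname{rank}\Delta_1\le2r+2$, $\|\Delta_1\|_F\le\|\Delta\|_F$ and $\|\hat H\|_*\ge\|H\|_*+\|\Delta_2\|_*-\|\Delta_1\|_*$. Optimality of $\hat H$ gives

$$K\le\tfrac\lambda2\|\Delta\|_*+\lambda\big(\|H\|_*-\|\hat H\|_*\big)\le\tfrac32\lambda\sqrt{2r+2}\,\|\Delta\|_F.$$

Every $M\in\mathcal C$ has $f(M)_x\ge e^{-2B}/N$, and the entries of $\Delta$ sum to zero. Taylor's formula therefore gives

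$$K=\int_0^1(1-s)\operatorname{Var}_{f(H+s\Delta)}(\Delta)\,ds\ge\frac{e^{-2B}}{2N}\|\Delta\|_F^2.$$

Combining the two bounds, $K\le C\lambda^2rNe^{2B}\le Ce^{4B}D/n$. Pinsker's inequality gives the total variation bound. ■

## B Mathematical tools

**Lemma 11.** *Let $\mu$ be a positive weight on a finite set. Suppose that, for each point $z$, $F_\theta(z)$ is a polynomial of degree at most $2L$ in $\theta\in\mathbb R^p$. Then, with $0/0=0$,*

$$\sum_z\mu(z)\sup_\theta\frac{F_\theta(z)^2}{\|F_\theta\|_{L^2(\mu)}^2}\le\binom{2L+p}p.$$

**Proof of Lemma 11.** Expanding in monomials of $\theta$ shows that the functions $F_\theta$ span a space of dimension at most $\binom{2L+p}p$. If $(e_j)$ is an orthonormal basis of this space, the ratio is at most $\sum_je_j(z)^2$ by Cauchy–Schwarz. Summing against $\mu$ gives the dimension. ■

**Lemma 12** (contraction, cf. [LT91])**.** *Let $a_i$ and $b$ be real functions of $\theta$, and let $\lambda>0$. Let $\phi$ be $1$-Lipschitz on an interval containing $0$ and the values of the $a_i$, with $\phi(0)=0$. Then*

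$$\mathbf E\sup_\theta e^{\,b+\lambda\sum_i\epsilon_i\phi(a_i)}\le\mathbf E\sup_\theta e^{\,b+\lambda\sum_i\epsilon_ia_i}.$$

**Proof of Lemma 12.** By conditioning, it suffices to treat one sign. Put $M_\pm=\sup_\theta(b\pm\lambda a)$. For two parameters, let $u=b(\theta)+\lambda\phi(a(\theta))$ and $v=b(\theta')-\lambda\phi(a(\theta'))$. Then $\max\{u,v\}\le\max\{M_+,M_-\}$ and $u+v\le M_++M_-$. Since the exponential is increasing and convex, $e^u+e^v\le e^{M_+}+e^{M_-}$. ■

**Lemma 13** ([War68])**.** *For $L$ polynomials $g_i$ of degree at most two in $p$ variables, the vector $(\mathbf 1\{g_i>0\})_{i\le L}$ takes at most $(8e\max\{1,L/p\})^p$ values.*

Warren states this for strict sign patterns and $L\ge p$. Subtracting a small positive constant from each polynomial gives the form above. For $L<p$ the bound is trivial.

**Lemma 14** ([LSS08])**.** *For every real matrix $M$,*

$$\gamma_2(M)=\max_{\|a\|=\|b\|=1}\|\operatorname{diag}(a)\,M\operatorname{diag}(b)\|_*.$$

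**Lemma 15** ([Fan53])**.** *Let $\mathcal U$ be a compact convex subset of a Euclidean space, and let $\mathcal V$ be a convex set. If $F:\mathcal U\times\mathcal V\to\mathbb R$ is continuous and convex in its first argument and concave in its second, then $\min_{\mathcal U}\sup_{\mathcal V}F=\sup_{\mathcal V}\min_{\mathcal U}F$.*

**Lemma 16** ([BvH16, Theorem 3.1])**.** *If $G\in\mathbb R^{k\times d}$ has independent centered Gaussian entries with variances $s_{i,j}$, then*

$$\mathbf E\|G\|_{\rm op}\le C\Big(\max_i\sum_js_{i,j}+\max_j\sum_is_{i,j}+\log(k+d)\max_{i,j}s_{i,j}\Big)^{1/2}.$$
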